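# Limits of Simulating Fixed Designs from Adaptive Data: A Leading-Log Deficiency in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment can carry more Fisher information than a fixed design on every path and still be unable to reproduce it. We measure this failure by Le Cam deficiency in Gaussian linear experiments. From fixed to adaptive data, exact simulation is possible if and only if a matrix inequality and a rank condition hold on almost every path, in any dimension and with unknown variance. The opposite direction fails with two coefficients and one adaptive binary choice. When the sign of a pilot mean of $k$ responses selects the assignment for $k$ more, the transcript cannot generate even one direct diagnostic response. The least total-variation error is $\exp\{-(\pi+o(1))\sqrt k\}$, and the constant comes from the widest gap that a positive quadrature rule can leave. Over all two-round policies with $\lambda$ times the target's information, the worst error is $\exp\{-\Theta(\sqrt\lambda)\}$. A third round can make it polynomial. Simulation in this direction uses the policy and the variance as known inputs.

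## 1 Introduction

An experiment can estimate an effect precisely without being a substitute for a single direct measurement of it. Suppose a pilot finds the better level of one treatment, and a second treatment is then tested on top of that level. Whichever level is selected, the two stages give a small standard error for the second effect. But the estimate must subtract the first effect, using the same pilot that made the selection.

Cheng, Liu and Xie (2026) transfer their learning–assessment frontier to adaptive sampling through an exact simulator. In their scalar experiment, direct diagnostics and one extra zero-mean response reproduce the transcript of any capped policy. We ask the reverse question: *if a policy always collects more information than a fixed design, can its transcript be turned back into data from that design?* Every fixed-design learner, assessor and test could then be run on adaptive data with its guarantees intact.

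The main contribution is a negative answer with a *sharp leading-log error*. In the two-treatment experiment, no surplus of information permits exact simulation. Adding Gaussian noise to least squares leaves an error of order $k^{-1/2}$. Noise whose law depends on the pilot reduces the error to $\exp\{-(\pi+o(1))\sqrt k\}$, and no procedure improves this exponent. The same root-exponential order is attainable uniformly over all two-round policies, without overlap, smoothness or a bound on the condition number.

Two comparisons locate the result. First, simulation from fixed to adaptive data obeys an exact pathwise criterion, which explains the one extra response and extends it to vector effects. Second, root-exponential error is particular to two rounds. One round gives zero error, and three can force a polynomial error.

## 2 Experiments, information, and simulation error

The unknown effect is $\theta\in\mathbb R^d$. An assignment $x\in\mathbb R^d$ returns a response $N(x^\top\theta,V)$ with fresh noise. The cheap responses of Cheng, Liu and Xie correspond to $x=0$. A *direct diagnostic* for $\theta_1$ uses $x=e_1$.

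**Two sampling classes.** A fixed experiment $\mathcal F(J,n)$ has $n$ prescribed assignments with $\sum_t x_tx_t^\top=J$. An adaptive policy $\mathcal A$ chooses assignments from earlier responses and an independent seed, and stops after finitely many responses on every path. Its transcript includes the seed. Write $N$ for its response count and
$$I=\sum_{t\le N}x_tx_t^\top$$
for its realized information. A policy has $m$ *rounds* if it requests responses in at most $m$ batches, each chosen before any of its responses is seen.

**Simulation error.** For experiments $\mathcal E=(P_q)$ and $\mathcal E'=(P'_q)$, the deficiency (Le Cam, 1964) is
$$\delta(\mathcal E,\mathcal E')=\inf_{\mathsf K}\sup_q\operatorname{TV}(\mathsf KP_q,P'_q).$$
The Markov kernel $\mathsf K$ may depend on both designs but not on the parameter $q$. Total variation takes values in $[0,1]$.

**Information surplus.** Outside Theorem 1, $V=1$ is known and $\theta$ ranges over $\mathbb R^d$. The fixed experiment is then equivalent to one draw from $N(J^{1/2}\theta,\mathrm{Id})$, and we write $\mathcal F(J)$. Define
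$$\mathcal D_m(\lambda)=\sup\{\delta(\mathcal A,\mathcal F(J)):\ \mathcal A\text{ has }m\text{ rounds and }I\succeq\lambda J\text{ on every path}\}.$$
The supremum is over both $\mathcal A$ and $J$, in a fixed dimension $d$.

**The sign-following policy.** Let $f(y)=1$ for $y\ge0$ and $f(y)=-1$ otherwise. For $d=2$, the policy $\mathcal A_k$ takes $k$ responses at $e_2$, with mean $\bar Y$. It then takes $k$ responses at $e_1+f(\bar Y)e_2$. On every path,
$$I=k\begin{pmatrix}1&\pm1\\ \pm1&2\end{pmatrix},\qquad I\succeq\frac k3\,\mathrm{Id},\qquad I\succeq\frac k2\,e_1e_1^\top. \tag{1}$$

**Which comparison does each result make?**

| Source | Target | Conclusion |
|---|---|---|
| Fixed design, unknown variance | Any policy | Exact criterion (Thm. 1) |
| Sign-following policy | One direct diagnostic | Leading log (Thm. 2) |
| Any two-round policy | Fixed design | Order of the log (Thm. 3) |
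| Three or more rounds | Fixed design | Polynomial rate (Prop. 4) |

## 3 A sharp leading-log deficiency

We begin with the direction in which pathwise bookkeeping gives the complete answer.

**Theorem 1 (Pathwise criterion).** *Let $(\theta,V)$ range over a subset of $\mathbb R^d\times(0,\infty)$ with nonempty interior. A parameter-independent kernel maps $\mathcal F(J,n)$ exactly to the transcript of $\mathcal A$ if and only if, almost surely,*
$$I\preceq J\qquad\text{and}\qquad N+\operatorname{rank}(J-I)\le n. \tag{2}$$

For a nonadaptive policy this is the criterion of Hansen and Torgersen (1974). For $d=1$, the rank term is the extra response used by Cheng, Liu and Xie. In general, each direction with unused information costs one response.

Theorem 1 suggests that $I\succeq J$ should suffice for the reverse simulation when the variance is known. The next result shows that no multiple of $J$ suffices.

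**Theorem 2 (Leading-log deficiency).** *Let $\delta_k=\delta(\mathcal A_k,\mathcal F(e_1e_1^\top))$ be the least error in simulating one response $N(\theta_1,1)$ from the sign-following policy. Then $\delta_k>0$ for every $k\ge1$, and*
$$\frac{\log(1/\delta_k)}{\sqrt k}\longrightarrow\pi .$$

By Le Cam's randomization criterion, for every $k$ there is a prior and a bounded loss under which one direct diagnostic has smaller Bayes risk than all $2k$ adaptive responses. The theorem gives the leading logarithm of the largest such advantage for losses in $[0,1]$.

**Theorem 3 (All two-round policies).** *For each $d\ge2$ there is $c_d>0$ such that, as $\lambda\to\infty$,*
$$\exp\{-(\pi\sqrt2+o(1))\sqrt\lambda\}\le\mathcal D_2(\lambda)\le\exp\{-c_d\sqrt\lambda\}.$$

Thus a surplus of order $\log^2(1/\varepsilon)$ is necessary and sufficient to guarantee error $\varepsilon$ after two rounds. The second design may be any measurable function of the pilot, and the target may have any rank.

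## 4 Corrective noise: construction and proof mechanism

This section explains the exponent informally; the appendices contain the proofs.

For the sign-following policy, put $(\alpha,\beta)=\sqrt k\,(\theta_1,\theta_2)$. The standardized pilot mean and the least-squares estimate of $\alpha$ are jointly sufficient. They have the form
$$Y=\beta+\xi,\qquad S=\alpha-f(Y)\xi+\xi', \tag{3}$$
where $\xi,\xi'$ are independent standard normals. The target becomes $N(\alpha,k)$.

> **Algorithm 1: Simulation by corrective noise**
>
> **Inputs:** The statistics $(Y,S)$, the policy, and the target variance.
>
> **Signed density:** Form $K(\cdot,Y)$ from (13) for the sign-following policy, or from (10) for a general two-round policy.
>
> **Noise:** Draw $W$ from the normalized positive part of $K(\cdot,Y)$.
>
> **Output:** Return $S+W$.

**Why does quadrature appear?** Write $\mathbb E(e^{uW}\mid Y=y)=e^{(k-2)u^2/2}M(u,y)$, and let $\phi$ be the standard normal density. Completing a square gives
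$$\mathbb E\,e^{u(S+W-\alpha)}=e^{ku^2/2}\int M(u,y)\,\phi\big(y+uf(y)-\beta\big)\,dy .$$
Exact simulation requires the integral to equal one for every $\beta$. Hence $M(u,\cdot)$ must be a positive quadrature rule with nodes $y+uf(y)$. For $u>0$, these nodes miss the interval $(-u,u)$.

**Where the constant comes from.** A positive rule with this gap can be exact up to frequency $\pi/u$ and no further. Gaussian noise damps that frequency by $e^{-\pi^2/(2u^2)}$. The tilt $u$ describes output errors near $ku$, which have probability about $e^{-ku^2/2}$. The largest product of these factors is
$$\max_{u>0}\exp\Big\{-\frac{ku^2}2-\frac{\pi^2}{2u^2}\Big\}=e^{-\pi\sqrt k}.$$

**Upper bound.** Separate rules for each $u$ do not define a noise distribution. We use a Wiener–Hopf factorization to obtain rules that are entire in $u$, positive on a real interval, and normalized at zero. We then combine finitely many such families, using a smaller bandwidth for rarer outputs.

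**Lower bound for every kernel.** Above frequency $\pi/u$, there is a band-limited function that is nonnegative at every node but has negative integral. Its Gaussian deconvolution is a signed prior on $\beta$. Testing the output near $ku$ against this prior exposes an error in any simulator.

## 5 Changing the number of rounds changes the rate

Both the dimension and the round restriction in Theorem 3 are needed.

**Proposition 4 (Boundary cases).** *Let $\lambda\ge1$. If $m=1$ or $d=1$, then $\mathcal D_m(\lambda)=0$. If $m\ge3$ and $d\ge4$, then*
$$\frac1\pi\arctan\frac1{\sqrt{2\lambda}}\le\mathcal D_m(\lambda)\le\sqrt{\frac{md}{2\pi\lambda}} .$$

The zero cases are classical. With two rounds, the simulator knows which design would have followed every other pilot value, and its correction uses that knowledge. An intermediate round can make this dependence unknown. Ordinary Gaussian noise is then rate-optimal.

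## 6 Scope and practical interpretation

**Transfer of learning and assessment.** Fix a reference predictor and run a fixed-design learner and assessor on the simulated data. The joint law of the repair, its report and its realized gain changes by at most the simulation error. For bounded losses, a two-round surplus of order $\log^2 k$ therefore transfers guarantees up to any prescribed inverse power of $k$. Our lower bounds concern simultaneous transfer of all decision problems. A particular assessment problem may need less.

**Randomized selection restores exactness.** Suppose the second assignment uses $f(Y+\varepsilon Z)$, with a recorded independent standard normal $Z$. Then $Y-Z/\varepsilon$ is independent of the selection, as in Rasines and Young (2023). Using it to subtract the pilot effect gives exact simulation once $k\ge2+\varepsilon^{-2}$. Theorem 2 measures what can be recovered afterwards when no such randomization was made.

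**What is assumed.** The upper bounds use the known policy and variance. The lower bounds allow the same knowledge, so they persist when it is withheld. They use an unrestricted effect parameter. No finite-budget or computational efficiency claim is made for Algorithm 1.

## 7 Relation to prior work

**Comparison of Gaussian experiments.** Hansen and Torgersen (1974) order fixed linear normal experiments, and Swensen (1980) computes deficiencies between them. Greenshtein (1996) compares sequential experiments. Liang, Mu and Syrgkanis (2019) compare history-dependent normal signals through posterior variances under a Gaussian prior. Deficiency ranges over all priors, and Theorem 2 shows that pathwise variances then cease to determine the order. Our sufficiency proof for Theorem 1 extends the reservoir of Cheng, Liu and Xie (2026). Their necessity argument treats one scalar policy and also allows an observational sample to be transformed. Ours treats every policy in every dimension, without an observational sample.

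**Inference from adaptive data.** Predictable weights give exact normal statistics in self-designing trials (Fisher, 1998) and approximately normal ones in adaptive regression (Deshpande et al., 2018). Chen and Andrews (2023) study optimal inference conditional on a batched design. Khamaru et al. (2021) and Lin et al. (2023) show that adaptivity can inflate estimation error by dimensional and logarithmic factors. Theorem 2 concerns a different obstruction: it occurs with two rounds and a bounded condition number, where least squares has its usual rate.

**Signed kernels and band-limited functions.** Constructing a signed kernel and keeping its positive part follows Lou, Bresler and Pananjady (2024), who obtain exponentially accurate reductions between location models. The threshold $\pi$ for gap half-width times bandwidth is familiar from Beurling–Selberg minorants (Vaaler, 1985). Our test function uses the Dirichlet-eigenfunction idea of Yudin (1997), and the Wiener–Hopf factorization is classical. The contribution is the link between these tools and adaptive experiments, together with matching bounds on the deficiency exponent.

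## 8 Conclusion

Simulation between fixed and adaptive Gaussian experiments is asymmetric. A pathwise information and rank condition characterizes one direction exactly. In the other, one adaptive sign prevents exact simulation at every budget and leaves a root-exponential error with leading constant $\pi$. The worst-case constant over all two-round policies remains open, as does the rate for three or more rounds in dimensions two and three.

## A Proof guide

Appendix B proves Theorem 1. Appendix C collects tools for the two root-exponential upper bounds. Appendix D proves Theorem 3, using Theorem 2 for its lower bound. Appendices E and F prove Theorem 2, and Appendix G proves Proposition 4.

| Symbol | Meaning |
|---|---|
| $\phi_s$, $\phi$ | Density of $N(0,s\,\mathrm{Id})$, and $\phi_1$. |
| $Z,Z'$ | Independent standard normal vectors. |
| $\mathcal B_b$ | Continuous integrable functions whose Fourier transform vanishes outside the open ball of radius $b$. These functions are entire. |
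| $\mathbb B$ | Bounded Borel functions with the supremum norm. |
| $C$ | A constant depending only on the dimension and on parameters declared fixed. |

## B Proof of the pathwise criterion

Write the fixed responses as $z\sim N(A\theta,V\mathrm{Id}_n)$, with $A^\top A=J$.

**Sufficiency.** Let $I_t=\sum_{j\le t}x_jx_j^\top$. Subtracting a rank-one matrix lowers rank by at most one, so $t+\operatorname{rank}(J-I_t)$ is nondecreasing. Hence (2) also holds at every intermediate time.

After $t$ simulated responses we retain a vector $z_t\in\mathbb R^{n-t}$. Conditional on the seed and those responses, it will have law $N(A_t\theta,V\mathrm{Id})$, where $A_t$ is known and $A_t^\top A_t=J-I_t$. Start with $(z_0,A_0)=(z,A)$.

Suppose the next request is $x$. Since $xx^\top\preceq A_t^\top A_t$, the minimum-norm solution of $A_t^\top w_0=x$ exists and has $|w_0|\le1$. If $|w_0|<1$, then
$$J-I_{t+1}=A_t^\top(\mathrm{Id}-w_0w_0^\top)A_t$$
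has the same rank as $A_t$. By (2), this rank is at most $n-t-1$, so $\ker A_t^\top\ne\{0\}$. In either case there is a unit vector $w$ with $A_t^\top w=x$.

Complete $w$ measurably to an orthogonal matrix $(w,O)$. Return $w^\top z_t$, and retain $z_{t+1}=O^\top z_t$ with $A_{t+1}=O^\top A_t$. The returned and retained variables are conditionally independent with the required laws. Induction reproduces the whole transcript.

**Necessity.** Suppose a kernel exists, and fix a base parameter. For each other parameter, the transcript's likelihood ratio is almost surely the conditional expectation of the source's likelihood ratio given the transcript.

Put $s=1/V$ and $\eta=\theta/V$. Fix a transcript for which this identity holds on a countable dense subset of an open ball of values $(\eta,s)$. Almost every transcript qualifies. Set
$$B=J-I,\qquad g=A^\top z-\sum_t x_ty_t,\qquad r=|z|^2-\sum_t y_t^2,$$
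where the $y_t$ are its responses. Writing out the two Gaussian likelihoods gives a positive measure $\mu$ on $(g,r)$ such that
$$\int e^{\eta^\top g-sr/2}\,d\mu=s^{-(n-N)/2}e^{\eta^\top B\eta/(2s)}. \tag{4}$$
The left side is convex and finite on the dense subset. It is therefore finite and continuous on the ball, and (4) holds throughout. It is also log-convex in $\eta$, which forces $B\succeq0$.

Let $\rho=\operatorname{rank}B$. The right side of (4) equals
$$c_B\,s^{-(n-N-\rho)/2}\int_{\operatorname{range}B}e^{\eta^\top g-s\,g^\top B^+g/2}\,dg$$
for some $c_B>0$. Here $B^+$ is the pseudoinverse, and $dg$ is a point mass if $\rho=0$. For each $s$, uniqueness of Laplace transforms in $\eta$ identifies the $g$-marginal of $e^{-sr/2}\mu$. Consequently
$$\int_{|g|\le1}e^{-s(r-g^\top B^+g)/2}\,d\mu=c_B'\,s^{-(n-N-\rho)/2},\qquad c_B'>0.$$
The left side is log-convex in $s$, so $n-N-\rho\ge0$. ∎

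## C Canonical form and signed kernels

**Canonical form.** Let $F$ be a known measurable $p\times p$ matrix function with operator norm at most one. We observe
$$Y=\beta+\xi,\quad \xi\sim N(0,\mathrm{Id}_p),\qquad S\mid Y\sim N\big(\alpha+F(Y)\xi,\ 2\,\mathrm{Id}-F(Y)F(Y)^\top\big), \tag{5}$$
and wish to simulate $N(\alpha,\lambda\,\mathrm{Id}_p)$. Experiment (3) is the case $p=1$, $F=-f$, $\lambda=k$.

Every two-round policy with $I\succeq\lambda J$ produces (5) with $p=d$ and $\alpha=\sqrt\lambda J^{1/2}\theta$. To see this, rotate the pilot responses into at most $d$ informative coordinates and independent pure noise. Pad the informative coordinates with fresh noise to obtain $Y\in\mathbb R^d$. Condition on the seed and the pure-noise coordinates. The second design is then a function of $Y$.

Stack $Y$ and the second-round responses into a vector $y$ with design matrix $X$, so that $X^\top X=I$. The matrix $\Gamma=\sqrt\lambda J^{1/2}X^+$ satisfies $\Gamma X=\sqrt\lambda J^{1/2}$ and $\|\Gamma\|\le1$. Take
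$$S=\Gamma y+(2\,\mathrm{Id}-\Gamma\Gamma^\top)^{1/2}Z,$$
and let $F$ consist of the first $d$ columns of $\Gamma$. The kernel in Appendix D is explicit in $F$ and its error bound is uniform in $F$. We may therefore average over the conditioning variables.

**Lemma 5 (From a signed kernel to a simulator).** *Let $K(w,y)$ be real and measurable. Suppose that, for every $y$, $\int K(w,y)\,dw=1$ and the negative part of $K(\cdot,y)$ has mass at most $\varepsilon_1$. For $u\in i\mathbb R^p$ define*
$$\Lambda_\beta(u)=e^{u^\top u}\iint e^{u^\top w}K(w,y)\,\phi\big(y-\beta-F(y)^\top u\big)\,dw\,dy .$$
*If $\int|\Lambda_\beta(it)-e^{-\lambda|t|^2/2}|\,dt\le\varepsilon_2$ for every $\beta$, then Algorithm 1 has error at most*
$$C(\varepsilon_1+\lambda^p\varepsilon_2+e^{-\lambda/4}). \tag{6}$$

*Proof.* Let $\varrho$ be the signed density of $S+W-\alpha$ obtained by using $K$ as the conditional density of $W$. Completing the square in $\xi$ shows that its Fourier transform is $\Lambda_\beta(it)$. Fourier inversion gives $\|\varrho-\phi_\lambda\|_\infty\le\varepsilon_2$.

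Normalizing the positive part changes $K(\cdot,y)$ by at most $2\varepsilon_1$ in $L^1$. The actual density $\widetilde\varrho$ thus has $\|\widetilde\varrho-\varrho\|_1\le2\varepsilon_1$. The simulation error is $\int(\phi_\lambda-\widetilde\varrho)_+$. Split this integral at radius $\lambda$ and use $\Pr(|Z|^2>\lambda)\le Ce^{-\lambda/4}$. ∎

**Splitting the Gaussian.** For $\Omega\ge2$ we can write $\phi=G_\Omega+H_\Omega$, where $G_\Omega\in\mathcal B_\Omega$ and $\int G_\Omega=1$. For each fixed $\epsilon\in(0,1)$ and all $s\ge0$, the remainder satisfies
$$\int\sup_{z\in\mathbb C^p,\ |z|\le s}|H_\Omega(y-z)|\,dy\le C\exp\{Cs^2-(1-\epsilon)\Omega^2/2\}. \tag{7}$$
In particular, $\|G_\Omega\|_1\le C$.

To construct the split, multiply $e^{-|\omega|^2/2}$ by a smooth cutoff. Choose it equal to one for $|\omega|\le\Omega-1$ and zero for $|\omega|\ge\Omega$, with derivatives bounded independently of $\Omega$. Integrating by parts in the inversion formula gives
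$$|H_\Omega(y-z)|\le\frac{C}{(1+|y|^2)^p}\int_{|\omega|\ge\Omega-1}(1+|\omega|+s)^{2p}e^{s|\omega|-|\omega|^2/2}\,d\omega .$$
The inequality $s|\omega|\le\epsilon|\omega|^2/4+s^2/\epsilon$ then yields (7).

**Prescribing a transform.** If $M$ is entire with $|M(u)|\le Ce^{C|u|}$, then for every $\tau>0$,
$$\int e^{u^\top w}\phi_\tau(w)\,\mathbb E\,M\Big(\frac w\tau+\frac{iZ}{\sqrt\tau}\Big)\,dw=e^{\tau u^\top u/2}M(u). \tag{8}$$
For real $u$, the left side is $e^{\tau u^\top u/2}\,\mathbb E\,M(u+(Z'+iZ)/\sqrt\tau)$. The law of $Z'+iZ$ is invariant under multiplication by a complex phase, so the mean-value property gives (8). Both sides are entire in $u$. If $M$ is real on real arguments, the expectation in (8) is real by symmetry of $Z$.

## D The bound for all two-round policies

**Proof of Theorem 3.** For the lower bound, apply Theorem 2 with $k=\lceil2\lambda\rceil$ and use (1). For the upper bound, work in (5) with $\lambda$ large. Put $\Omega=\lambda^{1/4}$ and $\kappa=\lambda-2$.

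**Approximate quadrature.** Choose real Schwartz functions $q_j$ with $q_j*G=-\partial_jG$ on $\mathcal B_\Omega$. By scaling, we may take $\|q_j\|_1\le C_1\Omega$. Let $Q_j$ be the transpose of this convolution, acting on $\mathbb B$. For $v\in\mathbb B$, $G\in\mathcal B_\Omega$ and $u\in\mathbb C^p$, Taylor's formula gives
$$\int v(y)\,G\big(y-F(y)^\top u\big)\,dy=\int (A(u)v)\,G,\qquad A(u)v=\sum_{\gamma\in\mathbb N^p}\frac{Q^\gamma[(F^\top u)^\gamma v]}{\gamma!}.$$

Set $L=2pC_1\Omega$ and $x=L|u|$. The homogeneous part $A_j(u)$ of degree $j$ has norm at most $(x/2)^j/j!$, and $A_0$ is the identity. Define homogeneous polynomials in $u$ by
$$M_0=1,\qquad M_l=-\sum_{j=1}^lA_jM_{l-j}.$$
Since $e^{1/2}-1<1$, induction gives $\|M_l(u)\|\le x^l$. For $M=\sum_{l\le R}M_l$, all terms of degree at most $R$ cancel in $AM-1$. Hence
$$\|A(u)M(u)-1\|\le\sum_{l\le R}x^l\sum_{j>R-l}\frac{x^j}{j!}\le e^{1+x}x^{R+1}. \tag{9}$$

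Put $\sigma=L/\sqrt\kappa\asymp\lambda^{-1/4}$ and $R=\lfloor1/(64\sigma^2)\rfloor$. Define
$$K(w,y)=\phi_\kappa(w)\,\mathbb E\,M\Big(\frac w\kappa+\frac{iZ}{\sqrt\kappa},\,y\Big). \tag{10}$$
By (8), this real kernel has transform $e^{\kappa u^\top u/2}M(u,y)$ and integral one.

**Negative mass.** Chi-square moments show that the $L^{2R+2}$ norm of $\sigma|Z'+iZ|$ is at most $\sigma\sqrt{2p+2R+2}\le1/4$. If $\sigma|w|/\sqrt\kappa\le1/4$, it follows that
$$|K/\phi_\kappa-1|\le\sum_{l\ge1}2^{-l}=1,$$
so $K\ge0$ there. On the complement, Cauchy–Schwarz gives
$$\varepsilon_1\le\sum_{l\le R}4^{-l}\Pr(\sigma|Z'|>1/4)^{1/2}\le Ce^{-1/(128\sigma^2)}.$$

**Transform error.** Apply (9) against $G_\Omega(\cdot-\beta)$, and apply (7) with $\epsilon=1/2$ to the remainder. With $x=L|t|$,
$$|\Lambda_\beta(it)-e^{-\lambda|t|^2/2}|\le Ce^{-\lambda|t|^2/2}\Big(x^{R+1}e^x+e^{C|t|^2-\Omega^2/4}\sum_{l\le R}x^l\Big).$$
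Integrate by writing $t=Z/\sqrt\lambda$, so that $x\le\sigma|Z|$. The same moment bound and Cauchy–Schwarz give $\varepsilon_2\le C(4^{-R}+e^{-\Omega^2/4})$.

Each of $R$, $\sigma^{-2}$ and $\Omega^2$ has order $\sqrt\lambda$. Lemma 5 completes the proof. ∎

## E Attaining the leading exponent

### E.1 An entire family of positive quadrature rules

We use the Logvinenko–Sereda theorem in the following form (Kovrijkine, 2001). If $E\subset\mathbb R$ is periodic and has positive measure, then $\int|G|\le C_{E,b}\int_E|G|$ for all $G\in\mathcal B_b$.

**Lemma 6.** *Let $a,b>0$ and $ab<\pi$. There is an entire map $M:\mathbb C\to\mathbb B$ such that:*

1. *$M(0)=1$, $\|M(u)\|\le Ce^{C|u|}$, and $M(u)$ is real for real $u$;*
2. *$M(u,y)$ has a positive lower bound on $[-a,a]\times\mathbb R$;*
3. *for every $u\in\mathbb C$, the function $v=M(u)$ satisfies*
$$\int v(y)\,G\big(y+uf(y)\big)\,dy=\int G\qquad\text{for all }G\in\mathcal B_b. \tag{11}$$

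*Proof.* **An entire inverse.** Choose a real Schwartz function $q$ with $q*G=G'$ on $\mathcal B_b$. Let $Q$ be the transposed convolution on $\mathbb B$. Let $P_+$ and $P_-$ multiply by the indicators of $[0,\infty)$ and $(-\infty,0)$. By Taylor's formula, the left side of (11) is $\int(A(u)v)G$, where
$$A(u)=e^{uQ}P_++e^{-uQ}P_- .$$

Split $Q=Q_++Q_-$ by restricting its convolution kernel to the two half-lines. These operators commute, and $Q_\pm$ preserves the range of $P_\pm$. Therefore
$$e^{u(Q_+-Q_-)}A(u)=e^{2uQ_+}P_++e^{-2uQ_-}P_-$$
is block diagonal and invertible. We obtain
$$A(u)^{-1}=\big(e^{-2uQ_+}P_++e^{2uQ_-}P_-\big)e^{u(Q_+-Q_-)}, \tag{12}$$
which is entire with norm at most $2e^{C|u|}$.

**A positive rule at each real point.** For each $u\in[-a,a]$ we find $v_u\in\mathbb B$ that satisfies (11) and has positive infimum. If $u\le0$, the nodes cover $(-|u|,|u|)$ twice. Take $v_u=1/2$ for $|y|<2|u|$ and $v_u=1$ elsewhere.

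If $u>0$, put
$$E=[u,\,2\pi/b-u]+(2\pi/b)\mathbb Z,\qquad \mu=\frac{\mathbf 1_E}{1-ub/\pi}.$$
The set $E$ has positive measure because $ub<\pi$, and it misses $(-u,u)$. The $2\pi/b$-periodization of any $G\in\mathcal B_b$ is almost everywhere constant, since its nonzero-frequency coefficients vanish. Thus $\int\mu G=\int G$.

By Logvinenko–Sereda and Hahn–Banach, there is a bounded real $\psi$, supported on $E$, with $\int\psi G=\int_{-u}^uG$ on $\mathcal B_b$. For small $\epsilon>0$, consider
$$\mu'=(1-\epsilon)\mu+\epsilon\big(\mathbf 1_{\{|x|\ge u\}}+\psi\big).$$
This function vanishes on $(-u,u)$, is at least $\epsilon$ elsewhere, and satisfies $\int\mu'G=\int G$. Take $v_u(y)=\mu'(y+uf(y))$.

**Analytic dependence.** Put $g_u=A(u)v_u$. Then $g_0=1$, and $g_u-1$ annihilates $\mathcal B_b$. By continuity of (12), $A(u')^{-1}g_u$ has a positive lower bound for real $u'$ in a neighborhood of $u$. For $u\ne0$, choose this neighborhood to exclude zero.

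A finite subcover of $[-a,a]$ and a partition of unity give points $u_j\ne0$ and continuous functions $\chi_j$, with $\chi_j(0)=0$, such that
$$A(u)^{-1}\Big(1+\sum_j\chi_j(u)(g_{u_j}-1)\Big)$$
has a positive lower bound on $[-a,a]$. Replace the $\chi_j$ by sufficiently close real polynomials vanishing at zero. The resulting map has all three properties. ∎

### E.2 Proof of the upper bound in Theorem 2

Fix a small $\epsilon>0$. For $0\le j\le\lceil4/\epsilon\rceil$, let $M_j$ come from Lemma 6 with
$$a_j=(j+2)\epsilon,\qquad b_j=(\pi-\epsilon)/a_j .$$
These finitely many maps do not depend on $k$. Put $\kappa=k-2$, $h=\kappa^{-1/4}$ and $\tau=\kappa^{3/4}$. Let $W_0\sim N(0,\kappa-\tau)$ be independent of $Z$, and set
$$j_*=\min\Big\{\Big\lfloor\frac{|W_0|}{\epsilon\kappa h}\Big\rfloor,\ \lceil4/\epsilon\rceil\Big\}.$$
Define
$$K(w,y)=\mathbb E\Big[\phi_\tau(w-W_0)\,M_{j_*}\Big(\frac{w-W_0}{\tau h}+\frac{iZ}{h\sqrt\tau},\ \frac yh\Big)\Big]. \tag{13}$$
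By (8), $K$ is real and has transform $e^{\tau u^2/2}\,\mathbb E[e^{uW_0}M_{j_*}(u/h,y/h)]$. In particular, its integral is one.

**Negative mass.** Put $s=w/(\kappa h)$. Gaussian conditioning rewrites (13) as
$$K(w,y)=\phi_\kappa(w)\,\mathbb E\,M_{j_*}(s+\zeta,\,y/h),$$
where now
$$W_0=(1-\tau/\kappa)w-\sqrt{\tau(1-\tau/\kappa)}\,Z',\qquad \zeta=\kappa^{-1/8}\big(\sqrt{1-\tau/\kappa}\,Z'+iZ\big).$$

Uniformly over $|s|\le3$, we have $W_0/(\kappa h)-s\to0$ in probability. Hence $|s|\le a_{j_*}$ with probability tending to one. Also,
$$\|M_j(s+\zeta)-M_j(s)\|\le C|\zeta|e^{C|\zeta|},$$
and the right side has expectation tending to zero. Property 2 of Lemma 6 therefore gives $K(w,y)>0$ for all $|s|\le3$ and all $y$, once $k$ is large.

For every $w$ we have $|K|\le C\phi_\kappa(w)e^{C|s|}$. Since $\kappa h^2=\sqrt\kappa$, integration over $|s|>3$ gives $\varepsilon_1\le e^{-4\sqrt\kappa}$ eventually.

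**Transform error.** For index $j$, split $\phi$ at $\Omega=b_j/h$. After rescaling, (11) integrates the band-limited part exactly. For $u=it$, bound (7) then gives
$$\Big|\int M_j(u/h,y/h)\,\phi\big(y+uf(y)-\beta\big)\,dy-1\Big|\le C\exp\Big\{\frac{C|t|}h+Ct^2-\frac{(1-\epsilon)b_j^2\sqrt\kappa}2\Big\}.$$
The target transform is $e^{ku^2/2}=e^{(\tau+2)u^2/2}\,\mathbb E\,e^{uW_0}$. Under the unconditional law of $W_0$,
$$\Pr(j_*=j)\le2e^{-j^2\epsilon^2\sqrt\kappa/2}.$$
The integral of $\exp\{-\tau t^2/2+C|t|/h+Ct^2\}$ is bounded, because $\tau h^2\to\infty$. It follows that
$$\varepsilon_2\le C\sum_j\exp\Big\{-\frac{\sqrt\kappa}2\big(j^2\epsilon^2+(1-\epsilon)b_j^2\big)\Big\}.$$

Uniformly in $j$, we have $j^2\epsilon^2=a_j^2-O(\epsilon)$ and
$$a_j^2+(1-\epsilon)b_j^2\ge2\sqrt{1-\epsilon}\,(\pi-\epsilon).$$
Lemma 5 now yields $\liminf_k k^{-1/2}\log(1/\delta_k)\ge\pi-O(\epsilon)$. Let $\epsilon$ decrease to zero. ∎

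## F The matching lower bound

Work with (3), and fix any $\delta>\delta_k$.

**Reduction to additive noise.** Take a randomized simulator $\mathsf K(Y,S)$ with error less than $\delta$. Draw $U$ uniformly from $[-B,B]$ and put $W=\mathsf K(Y,U)-U$. Its conditional law $K(dw\mid y)$ depends only on $Y$.

Compare this with running $\mathsf K$ when $\alpha$ is uniform on $[-B,B]$. Given $(\xi,\xi')$, the variable $S$ is then uniform on a shifted interval. Its law is within $(|\xi|+|\xi'|)/(2B)$ of the law of $U$. Hence the law of $\mathsf K(Y,S)-\alpha$ is within $1/B$ of the law of
$$T=W-f(Y)\xi+\xi' .$$
Taking $B$ large gives
$$\sup_\beta\operatorname{TV}\big(\mathcal L_\beta(T),N(0,k)\big)\le\delta. \tag{14}$$

**A signed prior.** Fix $b>\pi$ and $\epsilon>0$. Choose a real even $\widehat g\in C_c^\infty(-b/2,b/2)$ with $\int(\widehat g')^2<\int\widehat g^2$. Such a function is obtained by approximating $\cos(\pi\omega/b)$, for which the ratio of the integrals is $(\pi/b)^2$.

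Let $g$ be its inverse Fourier transform, and set $G_0(x)=(x^2-1)g(x)^2$. This Schwartz function lies in $\mathcal B_b$ and is nonnegative for $|x|\ge1$. By Plancherel, $\int G_0=-c_0<0$. Put
$$a=\sqrt b\,k^{-1/4},\qquad \tau=k^{3/4},\qquad \gamma=\frac{\tau+1}{\tau+2},\qquad t_0=(1+\epsilon)(k+\tau)a .$$
Let $G(x)=G_0(x/a)$, and define the real Schwartz function $\nu$ by $\widehat\nu(\omega)=\widehat G(\omega)e^{\gamma\omega^2/2}$. Then $\nu*\phi_\gamma=G$ and $\int\nu=-c_0a$. Since $\widehat\nu$ is supported on $|\omega|\le\sqrt b\,k^{1/4}$,
$$\|\nu\|_1\le C(\|\widehat\nu\|_2+\|\widehat\nu'\|_2)\le\exp\{(b/2+o(1))\sqrt k\}. \tag{15}$$

**Testing the output.** Define
$$\Xi=\int\nu(\beta)\,\mathbb E_\beta\,\phi_\tau(T-t_0)\,d\beta .$$
Because $0\le\phi_\tau\le1$, inequality (14) implies
$$\Xi\le-c_0a\,\phi_{k+\tau}(t_0)+\delta\|\nu\|_1. \tag{16}$$

For a second expression, integrate out $\xi'$ and put $u(w)=(t_0-w)/(\tau+2)$. The Gaussian product identity
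$$\phi_{\tau+1}\big(w-t_0-f(y)(y-\beta)\big)\,\phi(y-\beta)=\phi_{\tau+2}(w-t_0)\,\phi_\gamma\big(y+u(w)f(y)-\beta\big)$$
and Fubini's theorem give
$$\Xi=\iint\phi_{\tau+2}(w-t_0)\,G\big(y+u(w)f(y)\big)\,K(dw\mid y)\,dy. \tag{17}$$

**The negative contribution.** Take $k$ large enough that $a\le1$. The integrand in (17) can be negative only if $|y|+u(w)<a$.

For $|y|>2$, this requires $|u(w)|\ge|y|/2$, so $\phi_{\tau+2}(w-t_0)\le e^{-\tau y^2/8}$. This region contributes at least $-Ce^{-\tau/2}$.

For $|y|\le2$, negativity requires $w>w_1:=t_0-(\tau+2)a$. The tangent to the Gaussian exponent at $w_1$ gives
$$\phi_{\tau+2}(w-t_0)\le\exp\{-\tau a^2/2+a(w-w_1)\}.$$
On this region $1\le C\phi(y)$, so the integral is bounded by an expectation under $\beta=0$. Under that law, the event $|\xi'|\le1$ is independent of $(Y,W)$ and has probability above $1/2$. Together with $|Y|\le2$, it implies $W\le T+3$. Define
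$$\Psi(t)=\mathbf 1_{\{t\ge w_1-3\}}\min\big\{1,\ e^{-\tau a^2/2+a(t+3-w_1)}\big\}.$$
Using (14) again, we obtain
$$\Xi\ge-Ce^{-\tau/2}-C\,\mathbb E_0\Psi(T)\ge-C\Big(e^{-\tau/2}+\delta+\int\Psi\phi_k\Big). \tag{18}$$

Now $w_1=(1+\epsilon)ka+(\epsilon\tau-2)a$, so $\epsilon a\le w_1/k-a\le1$ eventually. The bound $\phi_k(t)\le\exp\{-w_1^2/(2k)-w_1(t-w_1)/k\}$ gives
$$\int\Psi\phi_k\le\frac Ca\exp\Big\{-\frac{\tau a^2}2-\frac{w_1^2}{2k}\Big\}.$$
Expanding the square shows that
$$\tau a^2+\frac{w_1^2}k-\frac{t_0^2}{k+\tau}\ge\epsilon^2\tau a^2-O(a^2)=\epsilon^2b\,k^{1/4}-o(1).$$
Therefore $\int\Psi\phi_k=o(a\,\phi_{k+\tau}(t_0))$. The same holds for $e^{-\tau/2}$, because
$$a\,\phi_{k+\tau}(t_0)=\exp\{-((1+\epsilon)^2b/2+o(1))\sqrt k\}.$$

**Completion of Theorem 2.** Combine (16) and (18). For all large $k$,
$$\delta(\|\nu\|_1+C)\ge\tfrac12c_0a\,\phi_{k+\tau}(t_0).$$
Neither the constants nor the threshold on $k$ depend on the simulator. Letting $\delta$ decrease to $\delta_k$ and applying (15) gives
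$$\limsup_k\frac{\log(1/\delta_k)}{\sqrt k}\le\frac b2\big(1+(1+\epsilon)^2\big).$$
Let $b$ decrease to $\pi$ and $\epsilon$ to zero. With Appendix E, this proves the limit.

Finally, the source (3) does not depend on $k$, and the target variance can be increased by adding noise. Thus $\delta_k$ is nonincreasing. It is positive for all large $k$, hence for every $k$. ∎

## G Proof of Proposition 4

**Exact cases.** For one round, condition on the seed and apply the known-variance fixed-design comparison: $\mathcal F(I)$ simulates $\mathcal F(J)$ exactly when $I\succeq J$ (Hansen and Torgersen, 1974).

For $d=1$, use predictable weights as in Fisher (1998). Set $w_t=\vartheta_tx_t$, where $\vartheta_t\in[0,1]$ is the largest value keeping $\sum_{j\le t}w_jx_j\le J$. At stopping, $\sum w_tx_t=J$ and $\sum w_t^2\le J$. The Gaussian exponential martingale shows that
$$\sum_t w_ty_t+\Big(J-\sum_t w_t^2\Big)^{1/2}Z\sim N(J\theta,J).$$

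**Upper bound.** Reduce each round to $d$ coordinates, and form $\Gamma y$ as in Appendix C. The stacked noise has $md$ standard normal coordinates and $\|\Gamma\|\le1$. Hence $\mathbb E|\Gamma y-\alpha|\le\sqrt{md}$. Return $\Gamma y+\sqrt\lambda Z$. The claim follows from convexity of total variation and
$$\operatorname{TV}\big(N(v,\lambda\,\mathrm{Id}),N(0,\lambda\,\mathrm{Id})\big)\le\frac{|v|}{\sqrt{2\pi\lambda}} .$$

**Lower bound.** Write the first four coefficients as $(\alpha,\beta,\gamma,\rho)$. In three rounds, observe
$$Y_1=\beta+\xi_1,\qquad Y_2=\rho Y_1-\gamma+\xi_2,\qquad Y_3=\alpha+f(Y_2)\beta+\xi_3 .$$
As in (1), $I\succeq e_1e_1^\top/2$. We may therefore take the target to be $N(\alpha,2\lambda)$.

Define two priors, indexed by $\pm$. Independently draw $Z\sim N(0,1)$, $\beta$ uniformly from $[-B,B]$, and $U$ uniformly from $[B,2B]$. Set
$$\alpha=\pm|Z|,\qquad \rho=\pm e^U,\qquad \gamma=\rho\beta .$$
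Then $Y_2=\pm e^U\xi_1+\xi_2$.

Condition on $Z$ and the noises, with $\xi_1\ne0$, and let $B\to\infty$. The map $U\mapsto\log|Y_2|$ has bounded displacement, and its derivative tends uniformly to one. Thus $(Y_1,\log|Y_2|)$ is within $o(1)$ in total variation of the uniform law on $[-B,B]\times[B,2B]$. For large $B$, the remaining information in the transcript is
$$\big(f(Y_2),\ Y_3-f(Y_2)Y_1\big)=\big(\pm f(\xi_1),\ \pm(|Z|-|\xi_1|)+\xi_3\big).$$
The unconditional law of the right side is the same for both priors. By dominated convergence, the two transcript mixtures have total variation tending to zero.

Under the two priors, the probabilities that the target is positive differ by $(2/\pi)\arctan(1/\sqrt{2\lambda})$. By the triangle inequality, every simulator has error at least half this difference. ∎
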